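# A Short Proof That Support Vector Machines Approach the Bayes Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-class problem with conditional class probability $p$, the Bayes rule classifies by the sign of $2p-1$. Lin (1999) showed that the support vector machine (SVM) with squared hinge loss and a tensor product Sobolev kernel estimates $2p-1$, and gave rates in the $L_2$ and sup norms. We give a short, self-contained proof of this theorem and of its least squares companion. One lemma, obtained from the Fourier integral and the variance of a sample mean, supplies every estimate, and convexity then gives both theorems together. The proof needs slightly weaker conditions and yields a slightly sharper sup norm bound.

## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with $X\in[0,1]^d$ and $Y\in\{-1,1\}$. Put
$$p(x)=Pr\{Y=1\mid X=x\},\qquad f_0(x)=E(Y\mid X=x)=2p(x)-1 .$$
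The smallest misclassification rate is attained by the Bayes rule $sign(f_0)$. One can therefore justify a classifier $sign(\hat f)$ by showing that $\hat f$ is near $f_0$.

Let $H$ be a reproducing kernel Hilbert space containing the constants. Let $J(f)=\min_{c\in R}\|f-c\|_H^2$, and write $J(f,g)$ for the associated positive semidefinite bilinear form. For a positive integer $q$, the SVM minimizes
$$\frac1n\sum_{i=1}^n[(1-y_if(x_i))_+]^q+\lambda J(f) \tag{1}$$
over $H$. The corresponding regression estimate minimizes
$$\frac1n\sum_{i=1}^n|y_i-f(x_i)|^q+\lambda J(f). \tag{2}$$
As Lin (1999) observed, (1) and (2) agree whenever $\sup|f|\le1$, since then $(1-yf)_+=|1-yf|=|y-f|$.

The main results of Lin (1999), Theorems 2.1 and 2.2, give the rates at which the two minimizers approach $f_0$ when $q=2$ and $H$ is a tensor product Sobolev space. The first is proved by adapting an argument of Lin (2000), which follows the linearization method of Cox and O'Sullivan (1990) in a scale of fractional order spaces. The second is deduced from the first.

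Other approaches to such rates are now available. The integral operator method of Caponnetto and De Vito (2007) and Fischer and Steinwart (2020) uses concentration of the sample covariance operator. It takes eigenvalue decay, and for the sup norm an embedding property, as hypotheses. Mourtada and Rosasco (2022) replace concentration by a short exchangeability argument. They still need the eigenvalues, and they obtain no sup norm bound, which is what connects (2) with (1). Their bound also involves $1/(n\lambda)$, which Lin's conditions do not keep bounded for smoothness order $m\ge2$. Kalogridis (2026) treats general regression losses, including in tensor product spaces, by linearizing at the population solution and applying symmetrization and contraction.

Two earlier arguments are closest to ours. For $d=1$, Eggermont and LaRiccia (2006) expand (2) directly at $f_0$ in a norm depending on $\lambda$, and we take both devices from them. They then need three estimates, which they obtain by separate arguments: one for the sup norm, one for the noise, and one for the random design. Gu (2013, Chapter 9), following Silverman (1982), bounds the random terms by the Cauchy–Schwarz inequality and second moments in an eigenbasis. This requires conditions on the eigenvalues and on fourth moments of the eigenfunctions.

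Our simplification is that this second moment calculation needs neither eigenfunctions nor orthogonality. We carry it out with the exponentials $e^{\mathrm i\omega\cdot x}$, which have modulus one and are closed under multiplication. All three estimates then come from one formula, and an elementary integral replaces the eigenvalue count. The proof uses no spectral theory, inverse operator, interpolation space, exponential inequality, symmetrization or population solution. Beyond elementary inequalities, it quotes only Fubini's theorem, Fourier inversion, Plancherel's theorem, and the boundedness of tensor products of bounded Hilbert space operators.

The remaining ingredients are also known. Extension by reflection is due to Hestenes (1941). Fourier representations are used in kernel methods by Rahimi and Recht (2007) and Doumèche, Bach, Biau and Boyer (2025). For trapping the minimizer of a convex criterion in a ball, see Huang and Su (2021).

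Section 2 treats $q=2$, and Section 3 notes that the same argument covers $q>2$. The proofs are in the appendix.

## 2 SVMs with $q=2$

Fix an integer $m\ge1$. Give the Sobolev space $H^m([0,1])$ the squared norm
$$\sum_{\nu=0}^{m-1}\Big(\int_0^1f^{(\nu)}\Big)^2+\int_0^1(f^{(m)})^2, \tag{3}$$
or any equivalent Hilbert norm, and let $H=\bigotimes^dH^m([0,1])$. The members of $H$ are continuous functions on $[0,1]^d$. We assume throughout that $X$ has a density bounded below on the cube by some $C_1>0$.

Write $P$ for expectation over $(X,Y)$ and $P_n$ for the sample average. For $0<\lambda\le1/e$, define
$$\|h\|_\lambda^2=Ph^2+\lambda J(h),\qquad N=\lambda^{-\frac1{2m}}\Big(\log\frac1\lambda\Big)^{d-1}.$$

**Lemma 2.1** *There is a constant $A$, depending only on $H$ and $C_1$, such that the following hold with $M=A\sqrt N$.*

*(a) $\sup|h|\le M\|h\|_\lambda$ for all $h\in H$.*

*(b) For each bounded measurable $w(x,y)$ and each integer $j\ge1$, there is a random variable $Z_{w,j}\ge0$ with $EZ_{w,j}^2\le Pw^2/n$ and*
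$$|(P_n-P)(wh^j)|\le Z_{w,j}\,(M\|h\|_\lambda)^j\qquad\text{for all }h\in H .$$

Let $f^*$ be any minimizer of (2), and $f_*$ any minimizer of (1), with $q=2$.

**Theorem 2.1** *Suppose $p\in H$, $\lambda\to0$ and $N^2/n\to0$. Then*
$$\int_{[0,1]^d}(f^*-f_0)^2=O(\lambda)+O_p(N/n),$$
$$\sup_{[0,1]^d}|f^*-f_0|=O(\sqrt{\lambda N})+O_p(N/\sqrt n).$$

**Theorem 2.2** *Suppose in addition that $0<p(x)<1$ for all $x\in[0,1]^d$. Then both bounds hold with $f_*$ in place of $f^*$.*

**Remark 2.1** These statements contain the theorems with the same numbers in Lin (1999). The condition there is $n^{-1}\lambda^{-(\frac3{2m}+\epsilon)}\to0$ for some $\epsilon>0$. It implies ours, because $N^2=O(\lambda^{-\frac3{2m}})$. The $L_2$ rates are identical, and Lin's sup norm rates follow from
$$\sqrt{\lambda N}=O\big(\lambda^{\frac12-\frac1{4m}-\frac\epsilon4}\big),\qquad \frac N{\sqrt n}\le n^{-\frac12}\lambda^{-(\frac1{2m}+\frac\epsilon4)}\Big(\log\frac1\lambda\Big)^{d-1}.$$
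The upper bound on the density assumed there is not needed.

**Remark 2.2** The classifier $sign(f)$ can differ from the Bayes rule only where $|f_0|\le|f-f_0|$, and its excess misclassification rate is the expectation of $|f_0|$ over the set where they differ. The excess is thus at most $P|f-f_0|\le\|f-f_0\|_\lambda$. The proof shows that this is $O_p(\sqrt{\lambda+N/n})$ for both estimates.

**Remark 2.3** Lin (1999, Remark 2.2) expected the condition $0<p<1$ to be removable. Where $p=1$, however, the expected loss does not distinguish among values $f\ge1$; compare the truncation in Zhang (2004). The penalty can exploit this freedom. For $d=2$, any $m$, and the norm (3), the appendix gives a smooth $p$ for which $\int(f_*-f_0)^2$ is almost surely at least a positive constant independent of $n$ and $\lambda$. So the condition cannot simply be dropped.

## 3 SVMs with $q>2$

For $q>2$, the target identified by Lin (1999) is
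$$f_q=\frac{p^{1/(q-1)}-(1-p)^{1/(q-1)}}{p^{1/(q-1)}+(1-p)^{1/(q-1)}},$$
which has the same sign as $f_0$. Remark 2.6 of that paper indicates that rates can be obtained from the theory of Cox and O'Sullivan (1990). They also follow from Lemma 2.1, because the loss is a polynomial on $[-1,1]$ and the lemma covers every power of $h$.

**Theorem 3.1** *Let $q>2$ be an integer. Suppose that $p$ is continuous, $0<p<1$ on $[0,1]^d$, and $f_q\in H$. If $\lambda\to0$ and $N^2/n\to0$, then any minimizer of (1) or (2) satisfies both bounds of Theorem 2.1 with $f_q$ in place of $f_0$.*

## Appendix

The letter $C$ denotes constants depending only on $H$ and $C_1$.

**Proof of Lemma 2.1:** We first write $h$ as a Fourier integral. Let $a_1,\dots,a_m$ solve the Vandermonde system $\sum_ka_k(-1/k)^\nu=1$, $0\le\nu<m$. Extend a function $f$ on $[0,1]$ by
$$f(-t)=\sum_ka_kf(t/k),\qquad f(1+t)=\sum_ka_kf(1-t/k),\qquad0<t<1 .$$
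For $f\in H^m([0,1])$, the derivatives of order below $m$ match at $0$ and $1$. Multiply by a fixed smooth function equal to $1$ on $[0,1]$ and supported in $(-1,2)$, and take the Fourier transform. By Plancherel's theorem, the resulting linear map is bounded from $L_2([0,1])$ to $L_2(R)$, and from $H^m([0,1])$ to $L_2(R,(1+|\omega|)^{2m}d\omega)$.

Let $g$ be the image of $h\in H$ under the $d$th tensor power of this map, and put
$$\rho(\omega)=1+\lambda\prod_{k=1}^d(1+|\omega_k|)^{2m},\qquad\omega\in R^d .$$
Both operator bounds pass to the tensor power, so
$$\int|g|^2\rho\le C\Big(\int h^2+\lambda\|h\|_H^2\Big)\le C\|h\|_\lambda^2 . \tag{4}$$
For the second inequality, write $h=h_1+c$ with $\|h_1\|_H^2=J(h)$, and use $|c|\le\|h\|_{L_2}+C\|h_1\|_H$ and $\int h^2\le Ph^2/C_1$.

Next let $\kappa=\int d\omega/\rho(\omega)$. Substitute $t=\sum_k\log(1+|\omega_k|)$, and put $s=\frac1{2m}\log\frac1\lambda\ge\frac1{2m}$. Since $2m\ge2$,
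$$\kappa=\frac{2^d}{(d-1)!}\int_0^\infty\frac{t^{d-1}e^t\,dt}{1+e^{2m(t-s)}}\le Ce^s\int_0^\infty t^{d-1}e^{-|t-s|}dt\le Ce^ss^{d-1}\le CN .$$
Together with (4), this allows us to choose $A$ so that
$$\Big(\int|g|\Big)^2\le\kappa\int|g|^2\rho\le M^2\|h\|_\lambda^2, \tag{5}$$
the first inequality being Cauchy–Schwarz. With the transform suitably normalized,
$$h(x)=\int g(\omega)e^{\mathrm i\omega\cdot x}d\omega,\qquad x\in[0,1]^d. \tag{6}$$
Indeed, this is Fourier inversion when $h$ is a product of univariate functions. Such products span a dense subspace of $H$, and by (5) both sides are continuous linear functionals on $H$. Part (a) follows from (5) and (6).

For (b), let $\Delta(\omega)=(P_n-P)(we^{\mathrm i\omega\cdot x})$. This is a centered sample mean, so $E|\Delta(\omega)|^2\le Pw^2/n$ for every $\omega$. Since $1/(\kappa\rho)$ is a probability density, the variable
$$Z_{w,j}^2=\int|\Delta(\omega^{(1)}+\dots+\omega^{(j)})|^2\prod_{l=1}^j\frac{d\omega^{(l)}}{\kappa\rho(\omega^{(l)})}$$
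also has expectation at most $Pw^2/n$. It does not depend on $h$. By (6), Fubini's theorem and the Cauchy–Schwarz inequality,
$$|(P_n-P)(wh^j)|=\Big|\int\Delta(\omega^{(1)}+\dots+\omega^{(j)})\prod_{l=1}^jg(\omega^{(l)})\,d\omega^{(l)}\Big|\le Z_{w,j}\Big(\kappa\int|g|^2\rho\Big)^{j/2}.$$
Now apply (5). ∎

**Proof of Theorems 2.1 and 2.2:** For Theorem 2.1, let $L$ be the criterion (2) and let $\gamma=1$. For Theorem 2.2, let $L$ be (1) and let $\gamma=1-\max|f_0|$, which is positive by continuity and compactness. Let $\hat f$ minimize $L$.

The residual $\xi=y-f_0(x)$ satisfies $P\xi^2\le1$ and $P(\xi h)=0$ for all $h\in H$. Put
$$Z=Z_{1,2}+2Z_{\xi,1},\qquad B=MZ+2\sqrt{\lambda J(f_0)} .$$
Markov's inequality gives $Z=O_p(n^{-1/2})$.

Suppose $r=\|h\|_\lambda\le\gamma/M$. Then $\sup|h|\le\gamma$ by Lemma 2.1(a), so in either case $L$ agrees with (2) at $f_0$ and at $f_0+h$. By Lemma 2.1(b), $(Mr)^2\le Mr$, and the Cauchy–Schwarz inequality for $J$,
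$$L(f_0+h)-L(f_0)=r^2+(P_n-P)(h^2-2\xi h)+2\lambda J(f_0,h)\ \ge\ r(r-B). \tag{7}$$

Since $\lambda N\to0$ and $N^2/n\to0$, we have $MB=O(\sqrt{\lambda N})+O_p(N/\sqrt n)=o_p(1)$. Thus $B<\gamma/M$ with probability tending to one. On this event $\|\hat f-f_0\|_\lambda\le B$. Otherwise the segment from $f_0$ to $\hat f$ would contain a point with $B<r\le\gamma/M$. At that point $L>L(f_0)$ by (7), whereas convexity gives $L\le L(f_0)$ on the whole segment.

Hence, with probability tending to one,
$$C_1\int(\hat f-f_0)^2\le B^2\le8\lambda J(f_0)+2M^2Z^2,\qquad\sup|\hat f-f_0|\le MB .$$
These are the stated bounds. ∎

**Proof of Theorem 3.1:** Let $L$ be either criterion, and put $\gamma=1-\max|f_q|>0$ and $\delta=\min_x\min\{p(x),1-p(x)\}>0$. If $r=\|h\|_\lambda\le\gamma/M$, the loss at $f_q+h$ is
$$(1-yf_q-yh)^q=\sum_{j=0}^qw_jh^j,$$
where the $w_j(x,y)$ are bounded and do not depend on $h$.

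The function $t\mapsto p(1-t)^q+(1-p)(1+t)^q$ has derivative zero at $t=f_q$, and second derivative at least $2\delta$ on $[-1,1]$. Therefore $P\sum_{j\ge1}w_jh^j\ge\delta Ph^2$. With $Z=\sum_{j=1}^qZ_{w_j,j}=O_p(n^{-1/2})$, Lemma 2.1(b) gives
$$L(f_q+h)-L(f_q)\ge\delta r(r-B),\qquad B=\delta^{-1}\Big(MZ+2\sqrt{\lambda J(f_q)}\Big).$$
The argument following (7) now applies. ∎

**Proof of the claim in Remark 2.3:** Take smooth nonzero functions $a,b,c$ with values in $[0,1]$ and compact supports in $(0,1)$, the supports of $b$ and $c$ being disjoint. Let
$$p(x)=1-a(x_1)b(x_2),\qquad v(x)=a(x_1)c(x_2).$$
Almost surely, every observation at which $v>0$ has label $1$. Adding $tv$ to $f_*$, with $t>0$, then cannot increase the first term of (1), so it cannot decrease $J$. Letting $t\to0$ gives $J(f_*,v)\ge0$.

Put $Da=\int a+(-1)^ma^{(2m)}$, and define $Dc$ likewise. For the norm (3), integration by parts gives
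$$J(f,v)=\langle f,v\rangle_H-\int f\int v=\int f\varphi,\qquad\varphi(x)=Da(x_1)\,Dc(x_2)-\int v .$$
In particular $J(f_0,v)=-\beta$, where $\beta=2\int(a^{(m)})^2\int b\int c>0$. Thus $\int(f_*-f_0)\varphi\ge\beta$, and so $\int(f_*-f_0)^2\ge\beta^2/\int\varphi^2$. ∎
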